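# Exact convergence rate for additive smoothing of rose diagrams with a common bin width

Claude

*Autonomous unpublished manuscript*

**Abstract**
The polygon rose diagram estimates the square root of twice a circular density with a mean integrated square error of order $n^{-4/5}$. We determine how far additive estimators can improve this rate. These estimators transform each bin count arbitrarily and combine the results linearly, using bins of a common width and no data-dependent tuning. The risk is maximized over positive densities whose square root lies in a sufficiently large Hölder ball of order $s>2$. We show that the best rate is exactly $(n\log n)^{-4/5}$, however large $s$ is, and we attain it with an explicit transform. We also find the exact rate when the density is at least $\varepsilon$. Additive estimators reach the unrestricted minimax rate $n^{-2s/(2s+1)}$ if and only if $\varepsilon$ is at least of order $n^{-(3s+2)/(4s+2)}\log n$.

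**Keywords** Rose diagram · Circular data · Hellinger distance · Minimax lower bound · Root transform

## 1 Introduction

Let $\theta_1,\dots,\theta_n$ be independent angles with density $f$ on $[0,2\pi)$. A rose diagram cuts the circle into bins of width $h$ and draws a sector of radius $\sqrt{2v_k/(nh)}$ over a bin with count $v_k$. Tsuruta and Sagae (2023) treated this radius as an estimator of $r_f:=\sqrt{2f}$. Their criterion was the mean integrated square error $\mathrm{MISE}_f[\hat r]:=\mathrm E_f\|\hat r-r_f\|^2$, where $\|\cdot\|$ is the $L^2$ norm on the circle. This is a multiple of the Hellinger risk, which Kanazawa (1993) studied for histograms.

For a fixed smooth positive density, Tsuruta and Sagae obtained the rate $n^{-2/3}$. They improved it to $n^{-4/5}$ with the polygon rose diagram, which interpolates the radii linearly. They also suggested studying the moving average diagram of Munro and Blenkinsop (2012).

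Earlier work suggests that better smoothing should give much faster rates. On the density scale, spline smoothing of bin counts achieves higher-order rates (Minnotte 1998). Brown et al. (2010) applied wavelet thresholding to $\sqrt{v_k+1/4}$ and obtained optimal rates for densities bounded away from zero. If $r_f$ has Hölder smoothness $s$, estimators built from tests attain the minimax rate $n^{-2s/(2s+1)}$ with no lower bound on $f$ (Birgé 1983, 1986). Small densities are known to break the asymptotic equivalence with Gaussian white noise (Ray and Schmidt-Hieber 2019), but this does not determine what smoothing a rose diagram can achieve.

We answer that question for estimators that are additive in the counts of bins of a common width, where the bins, transforms, and weights are deterministic. Over a sufficiently large Hölder ball of order $s>2$, we prove the following results.

1. With equal bins, no linear smoother of the radii improves the worst-case rate $n^{-4/5}$ of the polygon rose diagram. The same is true for the transforms of Anscombe (1948) and Brown et al. (2010).
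2. With arbitrary transforms, the best rate is exactly $(n\log n)^{-4/5}$.
3. Under a constraint $f\ge\varepsilon$, the best rate has an explicit form, uniformly in $0\le\varepsilon\le1/(8\pi)$.

The logarithmic gain comes from an idea in the estimation of nonsmooth functionals: approximate the functional by one that has an unbiased estimator. This idea was developed by Lepski et al. (1999), who used trigonometric approximation, and by Cai and Low (2011), Jiao et al. (2015), and Wu and Yang (2016). Approximation on an interval separated from zero plays a similar role in Wu and Yang (2019). Those papers bound the risk of all estimators of a scalar. Here the target can be estimated much faster by other methods, so the lower bounds must use the structure of the diagram.

Section 2 states the optimal rate and the two lower bounds behind it. Section 3 treats fixed transforms and constructs the optimal estimator. Section 4 concludes, and the appendices contain the proofs.

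## 2 Optimal rate of additive estimators

We state the main result in Sect. 2.1 and explain its lower bound in Sect. 2.2. Functions on the circle are extended periodically.

### 2.1 Main result

**Definition 1** An *additive estimator of width* $h\in(0,\pi/2]$ is an estimator
$$\hat r(\theta)=\sum_{k=1}^m a_k(\theta,v_k),\tag{1}$$
where $v_k$ is the number of observations in an arc $B_k$. All the arcs have length $h$, except that one may be shorter. They may overlap. The number $m$, the arcs, and the real functions $a_k(\cdot,v)\in L^2$ are deterministic and otherwise arbitrary.

For a deterministic width, this class contains the rose diagram and the polygon rose diagram, including the short last bin allowed by Tsuruta and Sagae (2023). It contains every linear kernel, spline, or series smoother of transformed counts. It also contains unweighted moving average rose diagrams with finitely many window positions, and averages of equal-bin diagrams over finitely many starting points.

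Put $\ell:=\lceil s\rceil-1$. Let $\mathcal F(s,L,\varepsilon)$ be the set of densities with $f>0$, $f\ge\varepsilon$, and
$$\max_{0\le j\le\ell}\|r_f^{(j)}\|_\infty\le L,\qquad |r_f^{(\ell)}(\theta)-r_f^{(\ell)}(\theta')|\le L|\theta-\theta'|^{s-\ell}.$$
We use two conditions.

(C1) The numbers $s\ge2$ and $L\ge L_0(s)$ are fixed, where $L_0(s)$ is a sufficiently large constant.

(C2) The lower bound $\varepsilon$, which may depend on $n$, lies in $[0,1/(8\pi)]$.

A condition on $L$ is needed because a small ball contains only densities bounded away from zero. Unless stated otherwise, the positive constants $c$, $C$, $n_0$, and those implicit in $\asymp$ depend only on $s$ and $L$. Define
$$\mathcal M(\hat r,\varepsilon):=\sup_{f\in\mathcal F(s,L,\varepsilon)}\mathrm{MISE}_f[\hat r],\qquad \mathcal A_n(\varepsilon):=\inf_{\hat r}\mathcal M(\hat r,\varepsilon),$$
where the infimum is over additive estimators of all widths. Finally, set
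$$N:=n\log n,\qquad y:=\max\{1,\varepsilon N^{4/5}\},\qquad \delta:=N^{-1/5}\,\frac{\log^2(ey)}{y}.\tag{2}$$
Note that $N^{-1/5}/y\le\delta\le(4/e)N^{-1/5}$.

**Theorem 1** *Under* (C1) *and* (C2), *for $n\ge n_0$,*
$$\mathcal A_n(\varepsilon)\asymp n^{-2s/(2s+1)}+\delta^4.$$

**Corollary 1** *Suppose that* (C1) *and* (C2) *hold with $s>2$.*

(i) *If $\varepsilon\le(n\log n)^{-4/5}$, then $\mathcal A_n(\varepsilon)\asymp(n\log n)^{-4/5}$ for $n\ge n_0$.*

(ii) *We have $\mathcal A_n(\varepsilon_n)=O(n^{-2s/(2s+1)})$ if and only if*
$$\liminf_{n\to\infty}\ \varepsilon_n\,n^{(3s+2)/(4s+2)}/\log n>0.$$

Both are proved in Appendix F. Without a lower bound on the density, all the smoothness beyond two derivatives is worth only a factor $(\log n)^{4/5}$. On the other hand, the weak constraint $f\ge n^{-3/4}$ restores the minimax rate for every $s$.

### 2.2 Lower bounds for wide and narrow bins

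The probability of a bin determines the root mean square of $r_f$ on it, and this can differ from the mean of $r_f$ by order $h^2$. The first bound shows that no additive estimator removes this difference.

**Theorem 2** *Under* (C1) *and* (C2), *for every $n$, every additive estimator of width $h$ satisfies*
$$\mathcal M(\hat r,\varepsilon)\ge ch^4.$$

The proof is in Appendix A. With equal bins, it compares a randomly rotated cardioid density with a randomly rotated bimodal one. Their amplitudes are chosen so that each individual count has exactly the same law in the two cases, although the mean radii differ.

The second bound reflects the singularity of the square root at zero.

**Theorem 3** *Suppose that* (C1) *and* (C2) *hold, $n\ge n_0$, and $H\ge n^{-1/2}$. Every additive estimator of width $h\le H$ satisfies*
$$\mathcal M(\hat r,\varepsilon)\ge\frac{c}{NH}\exp\{-C_0\sqrt{NH\varepsilon}\},$$
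*where $C_0>0$ depends only on $s$.*

The proof is in Appendix B. For $\varepsilon=0$, the two bounds balance at a width of order $(n\log n)^{-1/5}$.

## 3 Improving the polygon rose diagram estimator

### 3.1 Fixed transforms

With equal bins, the polygon rose diagram $\tilde r$ takes the value $\sqrt{2v_k/(nh)}$ at the midpoint of $B_k$ and is linear in $\theta$ between midpoints. Its worst-case rate cannot be improved by linear smoothing of the usual root transforms.

**Theorem 4** *Suppose that* (C1) *holds.*

(i) *With $m\ge4$ bins of width $h=2\pi/m$, we have $\mathcal M(\tilde r,0)\le C\{h^4+(nh)^{-1}\}$.*

(ii) *Let $T$ be a real function on the nonnegative integers that does not depend on $n$ and satisfies $T(v+1)-T(v)\to0$ as $v\to\infty$. For $n\ge n_0$, every additive estimator of the form*
$$\hat r(\theta)=b(\theta)+\sum_k w_k(\theta)T(v_k),$$
*with all arcs of the same length, satisfies $\mathcal M(\hat r,0)\ge cn^{-4/5}$. Here $c$ and $n_0$ also depend on $T$.*

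The proof is in Appendix C. Part (ii) covers $T(v)=\sqrt{v+a}$ for every fixed $a\ge0$.

### 3.2 A transform that attains the optimal rate

Write $(v)_j:=v(v-1)\cdots(v-j+1)$. If $\xi$ is Poisson with mean $\lambda$, then $\mathrm E(\xi)_j=\lambda^j$. Hence
$$K_v(\omega):=\sum_{j=0}^v\frac{(-1)^j(v)_j\,\omega^{2j}}{(2j)!}\quad\text{satisfies}\quad \mathrm EK_\xi(\omega)=\cos(\omega\sqrt\lambda).$$
We insert this statistic in a damped and truncated version of the identity
$$|x|=\frac2\pi\int_0^\infty\frac{1-\cos\omega x}{\omega^2}\,d\omega.\tag{3}$$
For $\tau>0$ and $\sigma\ge0$, this gives
$$T_{\tau,\sigma}(v):=\frac{2}{\pi\tau}+\frac2\pi\int_0^\tau\frac{1-e^{-\sigma^2\omega^2/2}K_v(\omega)}{\omega^2}\,d\omega.\tag{4}$$

**Lemma 1** *Let $\xi$ be Poisson with mean $\lambda>0$, where $\lambda\ge\sigma^4\tau^2$. Then*
$$|\mathrm ET_{\tau,\sigma}(\xi)-\sqrt\lambda|\le\beta:=\frac2\tau e^{-\sigma^2\tau^2/4},\qquad
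\mathrm{Var}[T_{\tau,\sigma}(\xi)]\le V:=\begin{cases}16e^{2\tau^2}&\text{if }\sigma^2<2,\\ 20&\text{if }\sigma^2\ge2.\end{cases}$$

The proof is in Appendix D. With $\tau^2$ a small multiple of $\log n$, the bias is $O((\log n)^{-1/2})$ and the variance grows at most like a small power of $n$. When $s>2$, we can average over enough bins to absorb that variance.

**Definition 2** For $s>2$, put $\gamma:=\{2s/(2s+1)-4/5\}/6$ and
$$m:=\Big\lfloor\frac{2\pi\gamma}{200\,\delta}\Big\rfloor,\quad h:=\frac{2\pi}m,\quad \tau^2:=\frac\gamma2\log n,\quad \sigma^2:=\frac{\sqrt{nh\varepsilon}}{\tau},\quad J:=\lceil n^{1/(2s+1)}\rceil.$$
For $n$ large enough that $m\ge4$, cut the circle into $m$ equal bins. Let $\check r:=\sqrt{2/(nh)}\,T_{\tau,\sigma}(v_k)$ on $B_k$. The *corrected rose diagram* is $\hat r_*:=\Pi_J\check r$, where $\Pi_J$ takes the Fourier partial sum of degree $J$.

This estimator is additive. Replacing it by its positive part for drawing can only reduce its error. When $\varepsilon=0$, the transform is the finite sum
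$$T_{\tau,0}(v)=\frac2\pi\sum_{j=0}^v\frac{(-1)^{j+1}(v)_j\,\tau^{2j-1}}{(2j-1)(2j)!}.$$

**Theorem 5** *Under* (C1) *and* (C2) *with $s>2$, for $n\ge n_0$,*
$$\mathcal M(\hat r_*,\varepsilon)\le C\{n^{-2s/(2s+1)}+\delta^4\}.$$

The proof is in Appendix E.

## 4 Conclusion

We determined the best worst-case rate of additive estimators with a common bin width over large Hölder balls. For $s>2$ and densities that may approach zero, the rate of the polygon rose diagram can be improved by a factor of order $(\log n)^{4/5}$ and no more. We also identified the order of the lower bound on the density that is necessary and sufficient for additive estimators to be minimax.

The lower bounds do not cover data-dependent tuning, several different bin widths, or nonlinear steps after the summation, such as thresholding. In particular, they do not cover the spacing and nearest-neighbour estimators of Penev and Dechevsky (1997) and Aya-Moreno et al. (2018). The corrected rose diagram uses the values of $s$ and $\varepsilon$, and its advantage is asymptotic. We make no claim about its performance in small samples.

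## Appendix A

**Proof of Theorem 2** Let $\rho^2:=\mathcal M(\hat r,\varepsilon)$. After a rotation, the short arc is centred at zero. Let $h'$ be its length, and put $h':=h$ if there is no short arc. For $j=1,2,3$, set
$$d_j(h):=\frac{\sin(jh/2)}{jh/2},\qquad \mu_j:=\frac{d_j(h')}{d_j(h)}.$$
On $0<h\le\pi/2$, the numbers $d_j:=d_j(h)$ are bounded away from zero, and $d_1-d_2\asymp d_2-d_3\asymp h^2$. Choose real $b_0,b_1$ such that
$$b_0^2+b_1^2=1,\qquad b_0\mu_1+b_1\mu_2=b_0\mu_2+b_1\mu_3.$$
For $j=1,2$, define
$$z_j(\theta):=\frac{b_0e^{ij\theta}}{d_j}+\frac{b_1e^{i(j+1)\theta}}{d_{j+1}},\qquad f_{j,\phi}(\theta):=\frac{1+\eta\,\mathrm{Re}\{e^{i\phi}z_j(\theta)\}}{2\pi}.$$
For a small absolute constant $\eta>0$, these densities exceed $1/(4\pi)$, and each of their derivatives is bounded uniformly in $h$, $h'$, and $\phi$. They therefore belong to $\mathcal F(s,L,\varepsilon)$.

The integral of $z_j$ over an arc of length $h$ centred at $u$ is $he^{iju}(b_0+b_1e^{iu})$. Its integral over the short arc is $h'(b_0\mu_j+b_1\mu_{j+1})$. In both cases, the modulus does not depend on $j$.

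Now let $\phi$ be uniform on the circle. The law of $\int_{B_k}f_{j,\phi}$, and hence that of $v_k$, is then the same for $j=1$ and $j=2$. By (1), the mean of $\int\hat r$ is also the same. For each density, this statistic has bias at most $\sqrt{2\pi}\rho$ for $\int r_f$. Thus
$$|A_1-A_2|\le2\sqrt{2\pi}\,\rho,\qquad\text{where } A_j:=\mathrm E_\phi\int r_{f_{j,\phi}}.\tag{5}$$

Let $\Phi(x):=\mathrm E_\phi(1+\sqrt x\cos\phi)^{1/2}$. The binomial series shows that $\Phi$ is a power series in $x$ with $\Phi'(x)=-1/16+O(x)$. Moreover, $A_j=\pi^{-1/2}\int\Phi(\eta^2|z_j|^2)$. Since $|z_j|=|b_0/d_j+b_1e^{i\theta}/d_{j+1}|$, we have $\big||z_2|^2-|z_1|^2\big|\le Ch^2$ and
$$\int(|z_2|^2-|z_1|^2)=2\pi\{b_0^2(d_2^{-2}-d_1^{-2})+b_1^2(d_3^{-2}-d_2^{-2})\}\ge ch^2,$$
with absolute constants. The mean value theorem gives $A_1-A_2\ge(c\eta^2-C\eta^4)h^2$. Taking $\eta$ small and using (5) proves the theorem. □

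## Appendix B

We need a version of Bernstein's classical lower bound for polynomial approximation that is uniform in the position of the interval.

**Lemma 2** *Let $a\ge0$, $w>0$, and let $D\ge1$ be an integer. Every polynomial $Q$ of degree at most $D$ satisfies*
$$\max_{a\le t\le a+w}|\sqrt t-Q(t)|\ge\frac{\sqrt w}{8\pi D}\exp\{-4D\sqrt{a/w}\}.$$

**Proof** Let $t(\vartheta):=a+w(1-\cos\vartheta)/2$, and let $F_D(\vartheta):=\sum_{|j|<D}(1-|j|/D)e^{ij\vartheta}\ge0$ be the Fejér kernel. Define
$$\Lambda g:=\frac1{2\pi}\int_0^{2\pi}g(t(\vartheta))F_D(\vartheta)\cos(2D\vartheta)\,d\vartheta.$$
Then $|\Lambda g|\le\max_{[a,a+w]}|g|$. Also,
$$F_D(\vartheta)\cos(2D\vartheta)=\sum_{k>D}\kappa_k\cos k\vartheta,\qquad \kappa_k:=(1-|k-2D|/D)_+,$$
so $\Lambda Q=0$. The weights $\kappa_k$ sum to $D$ and are symmetric about $2D$.

For $u>0$, define $\alpha>0$ by $u+a=w\sinh^2(\alpha/2)$. Then
$$\frac1{u+t(\vartheta)}=\frac{2}{w(\cosh\alpha-\cos\vartheta)}=\frac{2}{w\sinh\alpha}\Big(1+2\sum_{k\ge1}e^{-k\alpha}\cos k\vartheta\Big).$$
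By convexity of the exponential,
$$\Lambda\Big(\frac1{u+t}\Big)=\frac{2}{w\sinh\alpha}\sum_k\kappa_ke^{-k\alpha}\ge\frac{2De^{-2D\alpha}}{w\sinh\alpha}.$$
Let $\alpha_0\le2\sqrt{a/w}$ correspond to $u=0$. We have $du=(w/2)\sinh\alpha\,d\alpha$ and $\sqrt u\ge\sqrt w(\alpha-\alpha_0)/2$. The representation $\sqrt t=\pi^{-1}\int_0^\infty\{1-u/(u+t)\}u^{-1/2}du$ therefore yields
$$-\Lambda\sqrt t\ \ge\ \frac{D\sqrt w}{2\pi}\int_{\alpha_0}^\infty(\alpha-\alpha_0)e^{-2D\alpha}d\alpha=\frac{\sqrt w}{8\pi D}e^{-2D\alpha_0}.$$
This proves the lemma. □

**Proof of Theorem 3** Let $\rho^2:=\mathcal M(\hat r,\varepsilon)$ and $q:=\lceil s\rceil$. With $c_q$ a normalizing constant, define
$$f_0(\theta):=c_q(\cos\theta)_+^{2q},\qquad f_1:=\frac1{2\pi},\qquad f_t:=(1-t)f_0+tf_1.\tag{6}$$

We first check that these densities lie in the class. For $b>0$, the function $x\mapsto(x_+^{2q}+b^{2q})^{1/2}$ is $q$ times continuously differentiable and is constant for $x\le0$. For $x\ge0$ and $j\le q$, its $j$-th derivative is homogeneous of degree $q-j$ in $(x,b)$ and continuous away from the origin. It is thus bounded on bounded sets. Taking $x=\cos\theta$ shows that $f_t\in\mathcal F(s,L,\varepsilon)$ whenever $0<t\le1/2$ and $t\ge a:=2\pi\varepsilon$.

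On $[\pi/2,3\pi/2]$, we have $r_{f_t}=\sqrt{t/\pi}$. By the Cauchy–Schwarz inequality, the statistic $S:=\pi^{-1/2}\int_{\pi/2}^{3\pi/2}\hat r$ satisfies
$$\mathrm E_t(S-\sqrt t)^2\le\rho^2\tag{7}$$
for these $t$. We show that $\mathrm E_tS$ is close to a polynomial of low degree. Set
$$C_1:=4(\|f_0\|_\infty+\|f_1\|_\infty)\ge1,\quad D:=\lceil\log n\rceil,\quad w:=\frac{D}{4e^3C_1nH},\quad t_0:=a+w.$$
For $n\ge n_0$, we have $t_0\le1/2$. Let $S_j(x_1,\dots,x_j)$ be the mean of $S$ under $f_{t_0}$ when the first $j$ observations are fixed at $x_1,\dots,x_j$. Expanding the product density around $t_0$ and using the symmetry of $S$ gives
$$\mathrm E_tS=\sum_{j=0}^n\binom nj(t-t_0)^j\,\Gamma_j,\qquad \Gamma_j:=\int S_j\prod_{i=1}^j(f_1-f_0)(x_i)\,dx_i.\tag{8}$$

Take independent $X_i\sim f_1$ and $Y_i\sim f_0$ for $i\le j$. For a function $g$ of $j$ variables, let $\Delta g$ be its mixed difference. That is, $\Delta g$ is the sum of the $2^j$ values obtained by putting $X_i$ or $Y_i$ in each place $i$, with a factor $-1$ for each $Y_i$ used. Then $\Gamma_j=\mathrm E\,\Delta S_j$.

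The term of (1) belonging to $B_k$ contributes zero to $\Delta S_j$ if, for some $i$, the arc contains neither $X_i$ nor $Y_i$. Hence $\Delta S_j\ne0$ requires that, for every $i\ge2$, one of $X_i,Y_i$ lies within distance $H$ of $X_1$ or $Y_1$. It follows that
$$\mathrm P(\Delta S_j\ne0)\le(C_1H)^{j-1}.\tag{9}$$

Let $U_j$ be the kernel of order $j$ in the Hoeffding (1948) decomposition of $S$ under $f_{t_0}$. Then $\mathrm{Var}_{t_0}[S]=\sum_{j\ge1}\binom nj\mathrm E_{t_0}U_j^2$, and $S_j-U_j$ is a sum of functions that each omit a variable. Thus $\Delta S_j=\Delta U_j$. Both $f_0$ and $f_1$ are at most $f_{t_0}/t_0$, so (7) gives
$$\mathrm E(\Delta S_j)^2\le(4/t_0)^j\,\mathrm E_{t_0}U_j^2\le(4/t_0)^j\binom nj^{-1}\rho^2.\tag{10}$$
Combine (9) and (10) by the Cauchy–Schwarz inequality. Since $w\le t_0$ and $j!\ge(j/e)^j$, we obtain for $j>D$
$$\binom njw^j|\Gamma_j|\le\frac\rho{\sqrt H}\Big\{\frac{(4C_1nHw)^j}{j!}\Big\}^{1/2}\le\frac{\rho\,e^{-j}}{\sqrt H}.$$

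On $[a,a+w]$, the terms of (8) with $j>D$ therefore total at most $\rho H^{-1/2}e^{-D}\le\rho$ in absolute value. By (7), and by continuity at $t=0$ if $a=0$, the remaining polynomial approximates $\sqrt t$ within $2\rho$. Lemma 2 and the relation $w/D^2\asymp(NH)^{-1}$ finish the proof. □

## Appendix C

For a partition into equal bins, let $P$ replace a function by its mean on each bin. Put $p_k:=\int_{B_k}f$, and let $\bar r:=\sqrt{2p_k/h}$ on $B_k$. We write $r$ for $r_f$.

**Lemma 3** *If $s\ge2$ and $f\in\mathcal F(s,L,0)$, then $0\le\bar r-Pr\le Lh^2/\pi^2$.*

**Proof** For every real $u$, we have $0\le r(\theta+u)\le r(\theta)+ur'(\theta)+Lu^2/2$. This gives the inequality $(r')^2\le2Lr$ of Glaeser (1963). Since $\bar r^2=P(r^2)$, the Poincaré inequality on a bin yields
$$0\le\bar r^2-(Pr)^2\le(h/\pi)^2P\{(r')^2\}\le2L(h/\pi)^2Pr.$$
Divide by $\bar r+Pr\ge2Pr$. □

**Proof of Theorem 4** (i) We have $\mathrm E(\sqrt{v_k}-\sqrt{np_k})^2\le\mathrm{Var}[v_k]/(np_k)\le1$. Each radius therefore estimates $\bar r$ with mean square error at most $2/(nh)$. By Lemma 3 and Taylor's theorem, $\bar r$ differs from $r$ by at most $Ch^2$ at each midpoint. Linear interpolation takes convex combinations of these errors and adds an error of at most $Ch^2$.

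(ii) Suppose that $\rho_n^2:=\mathcal M(\hat r,0)=o(n^{-4/5})$ along a subsequence. Theorem 2 gives $h=o(n^{-1/5})$, so $nh\rho_n^2\to0$. Theorem 3 with $H=n^{-1/4}$ shows that eventually $h>n^{-1/4}$, so $nh\to\infty$.

Fix $\lambda>0$, put $t:=2\pi\lambda/(nh)$, and rotate the density $f_t$ of (6) by a uniform angle. Let $p(u):=\int_u^{u+h}f_0$ and $p_\lambda(u):=(1-t)p(u)+\lambda/n$. The mean of $\int\hat r$ is then $b_n+W_nM_n(\lambda)$, where $b_n:=\int b$, $W_n:=\sum_k\int w_k$, and
$$M_n(\lambda):=\frac1{2\pi}\int_0^{2\pi}\mathrm E\,T\{\mathrm{Bin}(n,p_\lambda(u))\}\,du.$$
Consequently,
$$\Big|b_n+W_nM_n(\lambda)-\int r_{f_t}\Big|\le\sqrt{2\pi}\,\rho_n=o\{(nh)^{-1/2}\}.\tag{11}$$

Let $\nabla T(v):=T(v+1)-T(v)$, and let $g(\lambda)$ be the mean of $T$ under the Poisson law with mean $\lambda$. The derivative in $\lambda$ of the integrand of $M_n$ is
$$\{1-2\pi p(u)/h\}\ \mathrm E\,\nabla T\{\mathrm{Bin}(n-1,p_\lambda(u))\},$$
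which is uniformly bounded. If $\cos u<0$, then eventually $p(u)=0$, and the derivative tends to $g'(\lambda)$. If $\cos u>0$, then $np_\lambda(u)\to\infty$, and it tends to zero. By dominated convergence,
$$M_n(\lambda)-M_n(1)\to\{g(\lambda)-g(1)\}/2.\tag{12}$$

The function $(r_{f_t}-r_{f_0})/\sqrt t$ is uniformly bounded. It equals $\pi^{-1/2}$ where $\cos\theta\le0$ and tends to zero elsewhere. Thus $\sqrt{nh}\int(r_{f_t}-r_{f_0})\to\pi\sqrt{2\lambda}$, and (11) gives
$$\sqrt{nh}\,W_n\{M_n(\lambda)-M_n(1)\}\to\pi\sqrt2\,(\sqrt\lambda-1)\quad\text{for all }\lambda>0.\tag{13}$$

This is impossible if $T$ is constant. Otherwise $g$ is not constant, and (12) and (13) show that $\sqrt{nh}\,W_n$ has a finite limit. Then $\sqrt\lambda$ is an affine function of $g(\lambda)$ on $(0,\infty)$. This is also impossible, because $|g'|\le\sup_v|\nabla T(v)|<\infty$. □

## Appendix D

**Proof of Lemma 1** Write $T:=T_{\tau,\sigma}$ and $g(\lambda):=\mathrm ET(\xi)$. For $0\le\omega\le\tau$, we have $|K_v(\omega)-1|\le(\omega/\tau)^2(1+\tau^2)^v$. Thus $T$ grows at most exponentially, $g$ is entire, and we may take expectations inside (4). This gives $g(x^2)=G(x)$ for real $x$, and hence for complex $x$, where
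$$G(x):=\frac2{\pi\tau}+\frac2\pi\int_0^\tau\frac{1-e^{-\sigma^2\omega^2/2}\cos\omega x}{\omega^2}\,d\omega.$$

We first bound the bias. Let $x:=\sqrt\lambda\ge\sigma^2\tau$, and let $Z_0$ be standard normal. By (3),
$$\big|G(x)-\mathrm E|x+\sigma Z_0|\big|\le\frac2\pi\int_\tau^\infty\frac{e^{-\sigma^2\omega^2/2}}{\omega^2}d\omega\le\frac{e^{-\sigma^2\tau^2/2}}\tau.$$
Also, $0\le\mathrm E|x+\sigma Z_0|-x=2\mathrm E(\sigma Z_0-x)_+\le\sigma e^{-\sigma^2\tau^2/2}$. The bias bound follows from $(1+\sigma\tau)e^{-\sigma^2\tau^2/4}\le2$.

For the variance, let $Z$ be a standard complex normal variable. Then $|Z|^2$ is standard exponential, and $\mathrm EZ^j\bar Z^k=j!\,1\{j=k\}$. Parseval's identity for the Charlier polynomials, followed by the Taylor expansion of $g$, gives
$$\mathrm{Var}[T(\xi)]=\sum_{j\ge1}\frac{\lambda^jg^{(j)}(\lambda)^2}{j!}=\mathrm E|g(\lambda+xZ)-g(\lambda)|^2.$$
Let $\zeta$ be a square root of $\lambda+xZ$ with $\mathrm{Re}\,\zeta\ge0$. Then $|\zeta-x|=x|Z|/|\zeta+x|\le|Z|$. Therefore,
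$$\mathrm{Var}[T(\xi)]\le\mathrm E\{|Z|^2\Psi(|Z|)^2\},\qquad\Psi(b):=\sup_{|\mathrm{Im}\,z|\le b}|G'(z)|.\tag{14}$$

For real $u$, the second mean value theorem gives
$$|G'(u)|=\frac2\pi\Big|\int_0^\tau e^{-\sigma^2\omega^2/2}\frac{\sin\omega u}\omega\,d\omega\Big|\le\frac2\pi\int_0^\pi\frac{\sin\omega}\omega\,d\omega\le2.$$
Integrating $G''$ along a vertical segment then yields
$$\Psi(b)\le2+\frac{2b}\pi\int_0^\tau e^{-\sigma^2\omega^2/2}\cosh(\omega b)\,d\omega.$$

For every $\sigma$, this is at most $2+(2/\pi)\sinh(\tau b)\le2e^{\tau b}$. Since $2\tau b\le2\tau^2+b^2/2$, the bound (14) is at most $4e^{2\tau^2}\int_0^\infty ue^{-u/2}du=16e^{2\tau^2}$.

If $\sigma^2\ge2$, then $\Psi(b)\le2+be^{b^2/4}/\sqrt\pi$. In this case (14) is at most $8+(2/\pi)\int_0^\infty u^2e^{-u/2}du=8+32/\pi<20$. □

## Appendix E

**Proof of Theorem 5** Let $f\in\mathcal F(s,L,\varepsilon)$, and keep the notation of Appendices C and D. For $n\ge n_0$, we have
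$$200\,\delta/\gamma\le h\le400\,\delta/\gamma,\qquad J<m/2,\qquad \max_kp_k\le1/4.$$
Since $np_k\ge nh\varepsilon=\sigma^4\tau^2$, Lemma 1 applies with $\lambda=np_k$.

*Comparison with Poisson counts.* The likelihood ratio $Q$ of $\mathrm{Bin}(n,p)$ to the Poisson law with mean $np$ is at most $1/(1-p)$. This is known (see Dümbgen and Wellner 2020), and the proof is short. Clearly $Q(0)\le1$. For $1\le k\le n$, put $u:=n-k+1$ and $z:=n(1-p)$. Bounding $\sum_{i<k}\log(1-i/n)$ by $\int_0^{k-1}\log(1-x/n)dx$ gives
$$\log Q(k)\le u\log(z/u)+u-z-\log(1-p)\le-\log(1-p).$$
For $p\le1/2$, the Poisson variance of $Q$ is thus at most $2p$. The Cauchy–Schwarz inequality and Lemma 1 give
$$|\mathrm ET(v_k)-\sqrt{np_k}|\le\beta+\sqrt{2p_kV},\quad\text{so}\quad\|\mathrm E\check r-\bar r\|^2\le C\Big(\frac{\beta^2}{nh}+\frac Vn\Big).\tag{15}$$

*Variance.* Split the bins into at most four groups, each of total probability at most $1/2$. Given their total, the counts in a group have the same law as independent Poisson counts with means $np_k$ given the same total. Their joint likelihood ratio to those Poisson counts is therefore at most two. For real $c_k$, it follows that
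$$\mathrm{Var}\Big[\sum_kc_kT(v_k)\Big]\le8V\sum_kc_k^2.$$
Each coefficient of $\check r$ in the real orthonormal trigonometric basis has this form with $c_k^2\le2h/n$. Hence
$$\mathrm E\|\hat r_*-\mathrm E\hat r_*\|^2\le32\pi(2J+1)V/n.\tag{16}$$

*Bias.* Write $r=r_1+r_2$, where $r_1$ contains the frequencies $|j|<m/2$. Then $\|Pr_2-r_2\|\le\|r_2\|\le(2/m)^2\|r''\|$.

The function $Pe^{ij\theta}$ has frequencies only in $j+m\mathbb Z$, and its coefficient at $j$ is $d_j(h)^2$. Here $d_j(h)=\sin(jh/2)/(jh/2)$ and $d_0(h):=1$. For $|j|<m/2$, all its other frequencies are removed by $\Pi_J$. Since $0\le1-d_j(h)^2\le j^2h^2/12$, we obtain $\|\Pi_J(Pr-r)\|\le Ch^2$.

Jackson's theorem gives $\|\Pi_Jr-r\|\le CJ^{-s}$. Combining these bounds with Lemma 3, (15), and (16) yields
$$\mathrm{MISE}_f[\hat r_*]\le C\Big(J^{-2s}+h^4+\frac{\beta^2}{nh}+\frac{JV}n\Big).\tag{17}$$

*Choice of parameters.* The first two terms of (17) have the required order. If $y>1$, then $Nh\varepsilon\ge(200/\gamma)\log^2(ey)$. Thus, for every $y\ge1$,
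$$\sigma^2\tau^2=\sqrt{\gamma Nh\varepsilon/2}\ge10\log y.\tag{18}$$
It follows that
$$\frac{\beta^2}{nh}\le\frac{Cy^{-5}}{N\delta}\le CN^{-4/5}y^{-4}\le C\delta^4.$$

If $y\ge n^\gamma$, then (18) gives $\sigma^2\ge20$. In this case $V=20$ and $JV/n\le Cn^{-2s/(2s+1)}$. If $y<n^\gamma$, we use $V\le20n^\gamma$ to obtain
$$JV/n\le Cn^{-4/5-5\gamma}\le CN^{-4/5}y^{-4}\le C\delta^4.$$
This proves the theorem. □

## Appendix F

**Proof of Theorem 1** For $s>2$, the upper bound is Theorem 5. For $s=2$, it follows from Theorem 4(i) with $h\asymp n^{-1/5}$.

The lower bound $cn^{-2s/(2s+1)}$ holds for all estimators, by the following standard argument. Take a nonzero infinitely differentiable function $\varphi$ on $\mathbb R$, supported in $(0,2\pi)$, with integral zero. Let $J=\lceil n^{1/(2s+1)}\rceil$. For small $\eta>0$, the densities
$$\frac1{2\pi}\Big\{1+\eta J^{-s}\sum_{j=0}^{J-1}\omega_j\varphi(J\theta-2\pi j)\Big\},\qquad\omega\in\{0,1\}^J,$$
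belong to $\mathcal F(s,L,\varepsilon)$. Changing one $\omega_j$ changes $r_f$ on one interval only, by a function whose squared norm is of order $\eta^2J^{-2s-1}\le\eta^2/n$. Assouad's lemma (Tsybakov 2009, Sect. 2.7) gives the bound $cJ^{-2s}$.

It remains to prove the bound $c\delta^4$ when $\delta^4>1/n$. Let $\kappa:=\min\{1,1/(4C_0^2)\}$ and $H:=\kappa\delta$, so that $H\ge n^{-1/2}$ for $n\ge n_0$. If $h\ge H$, Theorem 2 gives the bound. If $h<H$, we use Theorem 3 and the inequality $NH\varepsilon\le\kappa\log^2(ey)$ to obtain
$$\mathcal M(\hat r,\varepsilon)\ge\frac{c\,y^{-1/2}}{N\delta}=cN^{-4/5}\frac{y^{1/2}}{\log^2(ey)}\ge c'N^{-4/5}\ge c''\delta^4.$$
This completes the proof. □

**Proof of Corollary 1** In part (i), we have $y=1$ and $\delta^4=N^{-4/5}$, which dominates $n^{-2s/(2s+1)}$ because $s>2$.

For part (ii), Theorem 1 shows that the minimax rate is attained if and only if $\delta=O(n^{-s/(4s+2)})$. Since $s/(4s+2)>1/5$, both this condition and the stated condition on $\varepsilon_n$ force $y\ge n^c$ eventually, for some $c>0$. Under either one, $\log(ey)\asymp\log n$, and hence
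$$\delta=\frac{\log^2(ey)}{N\varepsilon_n}\asymp\frac{\log n}{n\varepsilon_n}.$$
The two conditions are therefore equivalent. □
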